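# Preferences, Magnitudes and the Number of Hidden Units in Symmetric Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkas showed that penalty logic can be translated into symmetric neural networks, and distinguished translations that preserve magnitudes, preferences or minima. We determine the worst-case number of hidden units for each kind, up to a factor $1+o(1)$. Networks have a fixed order $k\ge2$, with unrestricted connections and real weights. Knowledge bases have $n$ atoms, finite penalties and any given number of assumptions, whose length is unrestricted.

In particular, every preference ranking of the $2^n$ worlds is represented by a quadratic network with $(\sqrt{8/7}+o(1))2^{n/2}$ hidden units, and almost all strict rankings need that many. Such a network has only $4/7+o(1)$ weights per world. We also show that, among rank functions with at most $\kappa2^n$ distinct values ($\kappa>0$ fixed), preserving magnitudes in a quadratic network is asymptotically no more expensive than preserving preferences exactly when $\kappa\le4/7$. The upper bounds come from a construction in which each weight stores an arbitrary real number and, independently, a word of bits.

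## 1. Introduction

A symmetric network ranks the assignments to its visible units by the lowest energy that its hidden units can reach. [Pinkas 91] used this ranking to connect such networks with non-monotonic reasoning, and translated every sentence of penalty logic into a network with the same ranks. That work also observed that a reasoner seldom needs the ranks themselves. The order of the worlds already determines the conclusions under every piece of strict evidence.

One may therefore hope that a translation which keeps only the order can be smaller. The known lower bound on hidden units [Anthony et al. 17] does not settle this. It counts real parameters, and there are only finitely many orders.

We have two aims. The first is a lower bound that survives when the magnitudes are discarded. The second is a construction that meets it, including the leading constant. We shall see that discarding magnitudes saves exactly three sevenths of the weights of a quadratic network, asymptotically and in the worst case. This is one case of a formula that covers every number of assumptions and every fixed order of Sigma-Pi connections.

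## 2. Rank functions, penalties and networks

Logarithms are binary, $N=2^n$, and the order $k\ge2$ is fixed. A *world* is a point of $\{0,1\}^n$, and a *world rank function* (WRF) assigns a real number to each world. The next two definitions follow [Pinkas 91], restricted to finite ranks.

DEFINITION **2.1** A *network* with $m$ hidden units is a real polynomial $E(x,y)$ of degree at most $k$, with $x\in\{0,1\}^n$ and $y\in\{0,1\}^m$. Its WRF is $Erank_E(x)=\min_yE(x,y)$.

A *penalty logic formula* (PLOFF) $\psi$ is a finite set of pairs $\langle\rho_i,\varphi_i\rangle$. Each *penalty* $\rho_i$ is a positive real, and each *assumption* $\varphi_i$ is a propositional formula over the $n$ visible atoms. Its WRF, $Vrank_\psi(x)$, is the sum of the penalties of the assumptions that $x$ violates.

DEFINITION **2.2** Two WRFs are *s-equivalent* if they differ by a constant, *p-equivalent* if they order the worlds in the same way (including ties), and *w-equivalent* if they have the same minima.

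DEFINITION **2.3** Let $h^s(n,a)$ be the least $m$ such that every PLOFF with at most $a$ assumptions is s-equivalent to a network with $m$ hidden units. Define $h^p(n,a)$ and $h^w(n,a)$ likewise. Put
$$\gamma=\frac{k+1}{2k},\qquad \Phi(a)=\left(k!\,N\,\frac{a}{a+\gamma n}\right)^{1/k}.$$

**Theorem 1** *As $n\to\infty$, uniformly in $a\ge1$,*
$$h^s(n,a)\sim\Phi(a),\qquad h^p(n,a)\sim\Phi(\min(a,n)),\qquad h^w(n,a)\sim\Phi(1).$$

A function $f$ with values in $\{0,\dots,2^a-1\}$ is the WRF of a PLOFF with $a$ assumptions. For each $i$, assume with penalty $2^i$ that digit $i$ of $f$ is zero. In particular, every WRF is p-equivalent to a PLOFF with $n$ assumptions.

COROLLARY **2.1** *Every WRF is p-equivalent to a network with*
$$(1+o(1))\left(k!\,\tfrac{2k}{3k+1}\,2^n\right)^{1/k}$$
*hidden units. All but a vanishing fraction of the strict orders of the worlds need this many. For $k=2$ the number is $(\sqrt{8/7}+o(1))2^{n/2}$.*

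The second theorem shows when the magnitudes begin to cost more than the order.

**Theorem 2** *Fix $0<\kappa\le1$. Among WRFs with at most $\kappa N$ distinct values, the worst-case number of hidden units in an s-equivalent network is*
$$(1+o(1))\left(k!\,\max\left\{\kappa,\tfrac{2k}{3k+1}\right\}N\right)^{1/k}.$$

For the same class under p-equivalence, the answer is $(1+o(1))\Phi(n)$. This follows from Theorem 1 with $a=\lfloor\log\kappa N\rfloor$ and from Corollary 2.1. The two costs thus agree asymptotically exactly when $\kappa\le 2k/(3k+1)$.

## 3. Lower bounds

We attach to each network an integer vector that identifies its ranking, and then count the possible vectors.

Let $M=n+m$ and $D=\sum_{i=1}^k\binom Mi$. For $z\in\{0,1\}^M$, let $\chi(z)\in\{\pm1\}^D$ list the products $\prod_{i\in I}(1-2z_i)$ with $1\le|I|\le k$. Every network has the form $E(z)=w_0+\langle w,\chi(z)\rangle$.

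**Lemma 1** *The number of distinct sums of at most $T$ vectors $\chi(z)$, repetitions allowed, is at most $\big(C_0(1+T\sqrt{M/D})\big)^D$, where $C_0$ is an absolute constant.*

*Proof.* The unit cubes centered at these integer points have disjoint interiors and lie in
$$\Gamma=T\cdot\mathrm{conv}\big(\{0\}\cup\{\chi(z):z\in\{0,1\}^M\}\big)+[-\tfrac12,\tfrac12]^D.$$
Let $\xi$ be a standard Gaussian vector and $\mathbb B$ the Euclidean unit ball. Urysohn's inequality (see [Schneider 14]) states that
$$\left(\frac{\mathrm{vol}\,\Gamma}{\mathrm{vol}\,\mathbb B}\right)^{1/D}\le\frac{\mathbb E\max_{v\in\Gamma}\langle\xi,v\rangle}{\mathbb E\|\xi\|}.$$
Each $\langle\xi,\chi(z)\rangle$ has variance $D$. The usual bound on a maximum of Gaussians shows that the numerator is at most
$$T\sqrt{2D\ln(2^M+1)}+D/2\le2T\sqrt{DM}+D/2.$$
Finally, $\mathbb E\|\xi\|=\Theta(\sqrt D)$ and $(\mathrm{vol}\,\mathbb B)^{1/D}=\Theta(1/\sqrt D)$. ∎

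DEFINITION **3.1** A network $E$ *respects* a WRF $f$ if $f(x)<f(x')$ implies $Erank_E(x)<Erank_E(x')$.

This asks for less than p-equivalence, since the network may break ties.

**Lemma 2** *Fix $0<\epsilon<1$. Let $K=2^a$ and $m=\lfloor(1-\epsilon)\Phi(a)\rfloor$. Among the $2^{aN}$ functions $f:\{0,1\}^n\to\{0,\dots,K-1\}$:*

1. *at most $2^{(1-\epsilon+o(1))aN}$ are s-equivalent to a network with $m$ hidden units;*
2. *if $a\le n$, at most $2^{(1-\epsilon+o(1))aN}$ are respected by such a network.*

*Both bounds are uniform in $a$.*

*Proof.* We have $\log M=n/k+O(\log n)$, $\log D=n+O(\log n)$, and
$$D(a+\gamma n)=(1+o(1))(1-\epsilon)^k\,aN.\tag{1}$$
Since $n+\frac12(n/k-n)=\gamma n$, Lemma 1 gives at most $2^{D(\gamma n+O(\log n))}$ sums when $T=N$, and at most $2^{D(a+\gamma n+O(\log n))}$ sums when $T=KN$.

For a network $E$, let $y(x)$ be the lexicographically first minimizer of $E(x,\cdot)$. Primed symbols refer to a second network.

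(1) The vector $V=\sum_x\chi(x,y(x))$ determines the map $y(\cdot)$. Indeed, if $V=V'$ then
$$\sum_xE(x,y'(x))=\sum_xE(x,y(x)).$$
Every $y'(x)$ therefore minimizes $E(x,\cdot)$, so it does not precede $y(x)$. By symmetry $y=y'$.

Once $y(\cdot)$ is known, $f$ lies in a known linear space of dimension at most $D+1$. This space is spanned by the constant function and the coordinates of $\chi(x,y(x))$. Its members are determined by their values on a fixed set of at most $D+1$ worlds, so it contains at most $K^{D+1}$ of our functions. Multiply the two counts and use (1).

(2) Suppose $E$ respects $f$, and put
$$V=\sum_x\big(K-1-f(x)\big)\,\chi(x,y(x)).$$
We claim that $V$ and the histogram of $f$ determine $f$. Let $f,f'$ have the same histogram and the same vector, and write $F=Erank_E$. Then
$$\sum_x(K-1-f(x))F(x)=\sum_x(K-1-f'(x))E(x,y'(x))\ge\sum_x(K-1-f'(x))F(x).$$
Equivalently,
$$\sum_{i=0}^{K-2}\ \sum_{f(x)\le i}F(x)\ \ge\ \sum_{i=0}^{K-2}\ \sum_{f'(x)\le i}F(x).$$
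Because $E$ respects $f$, the set $\{f\le i\}$ is the unique set of its size on which the sum of $F$ is least. The set $\{f'\le i\}$ has the same size. Hence the two sets agree for every $i$, and $f=f'$.

The number of histograms is at most $\min\{(N+1)^K,4^N\}=2^{o(aN)}$; use the first bound when $a\le n/2$ and the second otherwise. Multiply by the number of vectors and use (1). ∎

Networks can be padded with idle units, so Lemma 2 gives all three lower bounds in Theorem 1. Part 1 gives the bound on $h^s$, and part 2 gives the bound on $h^p$. For $h^w$, note that a network w-equivalent to a function with values in $\{0,1\}$ respects that function.

There are $N!=2^{(1-o(1))nN}$ strict orders. Part 2 with $a=n$ therefore also gives the lower bound in Corollary 2.1.

## 4. Building networks from constraints

It is convenient to describe networks using hard constraints.

DEFINITION **4.1** A function $F$ of binary variables, with values in $\mathbb R\cup\{\infty\}$, is *realizable with $m$ units* if the following holds. For every $\Delta$ there is a network with $m$ hidden units whose rank equals $F$ where $F$ is finite, and is at least $\Delta$ elsewhere. A *constraint* is a function with values in $\{0,\infty\}$.

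By taking $\Delta$ large enough, we see that adding realizable functions adds their numbers of units, and that minimizing over a variable adds one unit.

**Lemma 3**

1. *A polynomial of degree at most $k$, or a linear equation with integer coefficients, is realizable with no units.*
2. *The input-output relation of a Boolean circuit of size $S$ and fan-in two is realizable with $O(S)$ units.*
3. *Any function of $d$ bits (a "table") is realizable with $2k\,2^{d/k}$ units.*

*Proof.* (1) For an equation, use a large multiple of the squared difference of its sides.

(2) Negation is a linear equation. The constraint $z=x\wedge y$ is enforced by a large multiple of $xy-2xz-2yz+3z$.

(3) Split the bits into $k$ fields of at most $\lceil d/k\rceil$ bits. For each field introduce one unit $o_i$ for each of its possible values $i$. Require that $\sum o_i=1$ and that $\sum i\,o_i$ equal the value of the field. Now add one product of $k$ units for each table entry, with that entry as its coefficient. Infinite entries are replaced by $\Delta$. ∎

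Applying part 3 to each output bit, we can impose the input-output relation of any map from $J$ arguments to $O(n)$-bit words with $O(nJ^{1/k})$ units.

## 5. Bits and magnitudes in the same weights

The following example contains the main idea.

EXAMPLE **5.1** Let a weight $w$ be multiplied by an integer $\zeta\in\{0,\dots,2P-1\}$ that the network is free to choose, at an extra cost of $\lambda\zeta^2$. Set $w=-\lambda(4\sigma+1)+v$, where $0\le\sigma<P$ and $\lambda$ is large. Up to a constant, the energy is
$$\lambda(\zeta-2\sigma)(\zeta-2\sigma-1)+\zeta v.$$
The best even multiplier is $2\sigma$ and the best odd one is $2\sigma+1$. Either one reveals $\sigma$, and their energies differ by exactly $v$. Thus the weight stores both $\log P$ bits and an arbitrary real number.

We need to produce large multipliers from binary units. We shall also store further bits in the relative order of the weights.

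### 5.1. Multipliers

Let $\ell=\lfloor n/k-\sqrt n\rfloor$ and $B=2^\ell$. A *block* consists of $B$ units $u_U$, indexed by the subsets $U\subseteq[\ell]$. We identify these subsets with the integers $0,\dots,B-1$ through binary notation. Define the linear forms
$$\hat u(S)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}u_U.$$
Call $S$ *large* if $|S|\ge\ell/2-\ell^{2/3}$. There are $(1-o(1))B$ large sets. Put $Z=2^{\lfloor\ell/2-\ell^{2/3}\rfloor-1}$.

Let $S$ be large and $1\le z\le Z$. List, in numerical order, the $2^{|S|-1}\ge Z$ subsets of $S$ whose complement in $S$ has even size. The *pattern* $u^{S,z}$ has a one at $U$ exactly when $U\cap S$ is among the first $z$ sets in this list. For $u=u^{S,z}$ we have
$$\hat u(S)=z,\qquad \hat u(T)=0\ \text{ unless }T\subseteq S.\tag{2}$$
For the second statement, take $i\in T\setminus S$ and cancel the terms indexed by $U$ and $U\cup\{i\}$.

Each bit of the pattern is computable from $S,z,U$ by a circuit of size $n^{O(1)}$. To find the position of $U\cap S$ in the list, keep the digits of $U$ that lie in $S$ and drop the last of them.

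By Chebyshev's bound on the number of primes, there are at least $Z^{k-1}/n^{O(1)}$ distinct products of $k-1$ primes not exceeding $Z$. Keep $2P$ of these products, with $P$ a power of two and as large as possible:
$$\zeta_0<\zeta_1<\dots<\zeta_{2P-1},\qquad \zeta_\alpha=z_1(\alpha)\cdots z_{k-1}(\alpha).$$
Let $Q$ be the largest power of two not exceeding $B/n^4$, and let $L=\lfloor(1-1/n)B\rfloor$. The number of bits stored per weight will be
$$\beta=\log P+\log Q=\tfrac{k+1}2\,\ell-o(n)=\gamma n-o(n).$$

### 5.2. Cells and probes

Take $g\le N$ blocks and a family $\mathcal E$ of $k$-sets of blocks, called *edges*. Fix an order on the blocks of each edge $e$, and write their contents as $u^{e,1},\dots,u^{e,k}$.

DEFINITION **5.1** A *row* is a pair $(e,\mathbf S)$, where $e\in\mathcal E$ and $\mathbf S=(S_1,\dots,S_{k-1})$ is a tuple of large sets. Its *level* is $\sum_i|S_i|$. A *cell* is a triple $(e,\mathbf S,t)$ with $1\le t\le L$.

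Every edge has $(1-o(1))B^k$ cells. Each row is given $B$ real weights $w_U^{e,\mathbf S}$. These define a polynomial of degree at most $k$:
$$\Pi(u)=\sum_{(e,\mathbf S)}\ \prod_{i=1}^{k-1}\hat u^{e,i}(S_i)\ \sum_Uw^{e,\mathbf S}_U\,u^{e,k}_U.$$
We shall also choose a scale $\lambda_h>0$ for each level $h$, and masks $\mu_1,\dots,\mu_L\in\mathbb Z_Q$. Put $A=4Z^{k-1}+1$.

DEFINITION **5.2** A *probe* of a cell $(e,\mathbf S,t)$ of level $h$ is a pair $(\alpha,Y)$, where $0\le\alpha<2P$ and $Y$ is a $t$-element subset of $\{0,\dots,B-1\}$.

- The probe puts $u^{S_i,z_i(\alpha)}$ in block $i$ of $e$ for $i<k$, and the indicator of $Y$ in block $k$.
- Its *parity* is that of $\alpha$.
- It *reads* the $\beta$-bit symbol $\big(\lfloor\alpha/2\rfloor,\ \mu_t+\sum_{U\in Y}U\bmod Q\big)$.
- Its *cost* is the sum of the terms of $\Pi$ that belong to $e$, plus the *toll* $\lambda_h\big(\zeta_\alpha^2-A\zeta_\alpha t(t+1)/2\big)$.

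**Lemma 4** *Let $n$ be large and $\Delta>0$. Assign any symbol and any real number $v$ to each cell. Then weights, scales and masks can be chosen so that every cell has an even and an odd "correct" probe with these properties:*

1. *Both read the assigned symbol.*
2. *The cost of the odd one minus the cost of the even one is $v$.*
3. *Every other probe of the cell costs at least $\Delta$ more than either of them.*

*Proof.* In a given row, write $(\sigma_t,\tau_t)$ and $v_t$ for the data of cell $t$.

*Step 1: ordering each row.* We want an enumeration $U_1,\dots,U_B$ of $\{0,\dots,B-1\}$ such that
$$U_t\equiv(\tau_t-\mu_t)-(\tau_{t-1}-\mu_{t-1})\pmod Q\qquad(1\le t\le L),$$
where $\tau_0=\mu_0=0$. One exists if no residue is demanded more than $B/Q$ times.

Choose the masks independently and uniformly. Within each row, the $L$ demanded residues are then independent and uniform. The expected demand for a residue is at most $(1-1/n)B/Q$. By the Chernoff bound, it exceeds $B/Q$ with probability at most $e^{-\Omega(B/(Qn^2))}=e^{-\Omega(n^2)}$. There are $2^{O(n)}$ pairs of a row and a residue, so one choice of masks works for all rows.

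Put $Y_t=\{U_1,\dots,U_t\}$. The probes $(2\sigma_t,Y_t)$ and $(2\sigma_t+1,Y_t)$ both read $(\sigma_t,\tau_t)$. We call these the correct probes.

*Step 2: choosing the weights.* We proceed by increasing level. By (2), a probe of a cell in a row of level $h$ costs
$$\zeta_\alpha\sum_{U\in Y}w_U+\text{toll}+R(\alpha,Y).$$
Here $w$ denotes the weights of this row. The remainder $R$ involves only rows of lower level, so it is already fixed.

For $1\le t\le L$, write $\zeta'_t=\zeta_{2\sigma_t}$ and $\zeta''_t=\zeta_{2\sigma_t+1}$, and set
$$\theta_t=\zeta'_t+\zeta''_t,\qquad \delta_t=\frac{v_t-R(2\sigma_t+1,Y_t)+R(2\sigma_t,Y_t)}{\zeta''_t-\zeta'_t}.$$
Set $\theta_t=\delta_t=0$ for $t=0$ and for $t>L$. For $1\le t\le B$ define
$$\omega(U_t)=At-\theta_t+\theta_{t-1},\qquad \eta(U_t)=\delta_t-\delta_{t-1},\qquad w_U=\lambda_h\,\omega(U)+\eta(U).$$
Extend $\omega$ and $\eta$ additively to sets.

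Since $0\le\theta_t\le2Z^{k-1}$, the integers $\omega(U_t)$ strictly increase with $t$. Hence $Y_t$ is the unique $t$-element set minimizing $\omega$. Moreover,
$$\omega(Y_t)=At(t+1)/2-\theta_t,\qquad\eta(Y_t)=\delta_t.$$
The cost of a probe $(\alpha,Y)$ of cell $t$ is therefore
$$\lambda_h\Big[\zeta_\alpha\big(\omega(Y)-\omega(Y_t)\big)+(\zeta_\alpha-\zeta'_t)(\zeta_\alpha-\zeta''_t)\Big]-\lambda_h\zeta'_t\zeta''_t+\zeta_\alpha\eta(Y)+R(\alpha,Y).$$

Both terms in the bracket are nonnegative integers, because no multiplier lies strictly between $\zeta'_t$ and $\zeta''_t$. The bracket vanishes exactly for the two correct probes. Their costs differ by $v_t$, by the choice of $\delta_t$.

The quantity $\zeta_\alpha\eta(Y)+R(\alpha,Y)$ does not depend on $\lambda_h$. Choosing $\lambda_h$ large enough for all rows of level $h$ gives property 3. ∎

## 6. A memory with two ports

The best cost of a cell depends on its symbol, and we must cancel this unwanted term. A separate correction for each cell would be as large as the memory itself. We therefore probe $j$ cells together and store a single correction for all of them. This requires that simultaneous probes do not interact.

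An *induced matching* is a set of disjoint edges whose union contains no other edge.

**Lemma 5** *Fix $j$ and put $r=(k!)^{2j}$. On $g=C^r$ blocks, with $C\to\infty$, there is a family $\mathcal E$ of $(1-o(1))g^k/k!$ edges with the following property. Some collection of $b\le g^{2jk}$ induced matchings, each of size $2j$, covers every edge the same positive number of times.*

*Proof.* Index the blocks by $[C]^r$. Let $k$ blocks form an edge if every two of them differ in every coordinate. There are $(C(C-1)\cdots(C-k+1))^r/k!$ edges.

Index the coordinates by the tuples $(\pi_1,\dots,\pi_{2j})$ of permutations of $[k]$. For $i\in[2j]$ and $p\in[k]$, take the block whose coordinate at such a tuple is $\pi_i(p)$. The $k$ blocks with a given $i$ form an edge. Two blocks with different $i$ are distinct but agree in some coordinate. These $2j$ edges are thus an induced matching.

Permuting the values in each coordinate independently gives a group that acts transitively on $\mathcal E$. The orbit of our matching is the required collection. ∎

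DEFINITION **6.1** A *memory* consists of *banks* $(c,s)$, with $c\in[b]$ and $s\in\{0,1\}$, each holding $H$ *records*. A record contains a word of $j\beta$ bits and $j$ reals $v_1,\dots,v_j$. By convention $v_0=0$.

The arguments of its *access function*, written in binary, are a number $c$ and two *ports* $s=0,1$. Port $s$ consists of an index $i_s\in[H]$, a selector $q_s\in\{0,\dots,j\}$ and a word $W_s$. Suppose that, for both $s$, the word $W_s$ is that of record $i_s$ in bank $(c,s)$. Then the value is the sum of the two reals selected from these records. In every other case the value is $\infty$.

**Lemma 6** *Fix $\epsilon>0$ and then a sufficiently large $j$. For large $n$ and $N/n^2\le G\le N$, there is $b=2^{O(\sqrt n)}$ such that every memory with this $b$ and with $H=\lceil G/(2b)\rceil$ has an access function realizable with $(1+\epsilon)(k!\,jG)^{1/k}$ units.*

*Proof.* Apply Lemma 5 with the least $C$ for which $(gB)^k\ge k!\,(j+1)G$. Then
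$$g=2^{\sqrt n+O(\log n)},\qquad gB\sim(k!\,(j+1)G)^{1/k},\qquad b=2^{O(\sqrt n)}.$$

*Placing the records.* Each edge lies in $\nu=2jb/|\mathcal E|\le b$ matchings. We have
$$\nu H\le\frac{jG}{|\mathcal E|}+\nu\le\Big(\frac j{j+1}+o(1)\Big)B^k.$$
Each edge can therefore give $H$ consecutively numbered cells to each matching that contains it, without using any cell twice.

Divide matching $c$ into two halves of $j$ edges, one for each bank $(c,s)$. Record $i$ of a bank uses the $i$-th allotted cell of each of its $j$ edges. Divide the word of the record among these cells, and assign $v_q$ to the $q$-th cell. Unused cells receive arbitrary data.

Given the target $\Delta$ of Definition 4.1, apply Lemma 4 with gap $|\Delta|+1+2\max|v|$. Define the *offset* of a record as the total cost of the correct even probes of its cells.

*The constraints.* The arguments $c,i_0,i_1$ specify $2j$ cells. Introduce free variables describing one probe of each cell, and require the following.

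- All arguments are in range, and each set $Y$ has the prescribed size.
- The probe of the $q$-th cell on side $s$ is odd exactly when $q=q_s$.
- The symbols read on side $s$ spell $W_s$.
- The $2jk$ probed blocks have the contents prescribed by the probes, and all other blocks are zero.

These requirements use only $(B+g)n^{O(1)}$ units beyond the blocks. To see this, tabulate the blocks and first cell numbers of each matching, the pair $(\mathbf S,t)$ of each cell number, the factors $z_i(\alpha)$, and the masks. Each table has $O(B^k)$ arguments, so it costs $O(nB)$ units. Circuits of size $Bn^{O(1)}$ then compute the patterns and check the first three requirements.

For the last requirement, number the blocks $1,\dots,g$, and let $u^p$ be the content of block $p$. Let $p_1,\dots,p_J$ be the $J=2jk$ probed blocks, and let $\bar u^1,\dots,\bar u^J$ be their intended contents. Impose the linear equations
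$$\sum_Uu^p_U=\sum_{i:\,p_i=p}\sum_U\bar u^i_U\qquad\text{for every block }p,$$
$$\sum_pp^d\,u^p_U=\sum_ip_i^d\,\bar u^i_U\qquad\text{for every }U\text{ and }0\le d<J.$$
Their right sides are computed in binary by circuits of total size $(B+g)n^{O(1)}$. The first family forces the unprobed blocks to be zero. The second then forces $u^{p_i}=\bar u^i$, because a Vandermonde matrix on distinct points is invertible.

*The energy.* Add $\Pi$ and the $2j$ tolls, and subtract the offsets of the two records. For each level and each probe, a circuit outputs in binary the two integers that occur in the toll, or zeros if the cell has another level. The tolls are linear in these $n^{O(1)}$ bits. The offsets come from two tables and cost $O(G^{1/k})$ units, with a constant that depends only on $k$.

The probed edges form an induced matching. Every other edge therefore contains a zero block and contributes nothing to $\Pi$. So the energy is the total cost of the probes minus the two offsets.

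If both words are right, the correct probes are feasible and optimal, and the energy is the sum of the selected reals. If a word is wrong, some probe must be incorrect, and the energy is at least $\Delta$.

The total number of units is
$$(1+o(1))(k!\,(j+1)G)^{1/k}+O(G^{1/k}),$$
which is within the stated bound when $j$ is large. ∎

## 7. From penalty logic to networks

*Proof of Theorem 1.* The lower bounds were proved in Section 3. Let $\psi$ have $a$ assumptions, and fix $\epsilon$ and $j$ as in Lemma 6. We construct the network as follows.

1. Divide the worlds, in numerical order, into groups of $q=j+\lfloor j\beta/a\rfloor$. Give each of the $G=\lceil N/q\rceil$ groups one record. Since $q=O(n)$, Lemma 6 applies.
2. Store the ranks of the first $j$ worlds of a group as the reals of its record.
3. For each remaining world of the group, store in the word the $a$ bits that say which assumptions it violates.
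4. Let a circuit of size $n^{O(1)}$ compute the record of $x$ and the position of $x$ in its group. Direct one port to this record. Give the other port index 1 and selector 0. Leave both words free.
5. If $x$ is among the first $j$ worlds of its group, select its rank. Otherwise use selector 0, extract its violation bits $b_i$ from the word, and add $\sum_i\rho_ib_i$ to the energy.

The extraction in step 5 is needed only when $a\le j\beta=O(n)$. Its circuit outputs zeros for the first $j$ worlds of a group.

The access function excludes wrong words, so the resulting rank is exactly $Vrank_\psi(x)$. Since $q\ge(j-1)(1+\beta/a)$, we have, uniformly in $a$,
$$jG\le(1+o(1))\,\frac j{j-1}\,N\,\frac a{a+\gamma n}.$$
Letting $\epsilon$ be small and $j$ large gives $h^s(n,a)\le(1+o(1))\Phi(a)$.

Every WRF is p-equivalent to a PLOFF with $n$ assumptions, so $h^p(n,a)\le h^s(n,\min(a,n))$. Every WRF is w-equivalent to the single assumption that describes its minima, so $h^w(n,a)\le h^s(n,1)$. This proves Theorem 1 and completes Corollary 2.1. ∎

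## 8. When magnitudes cost nothing extra

We now let a world use the first port to read a pointer, and the second to fetch the rank of another world.

*Proof of Theorem 2.* Put $d=\max\{\kappa,1/(1+\gamma)\}$, and note that $1/(1+\gamma)=2k/(3k+1)$.

*Lower bound.* Lemma 2 with $a=\lfloor\log\kappa N\rfloor$ gives the term $1/(1+\gamma)$. For the term $\kappa$, take a WRF with $\lfloor\kappa N\rfloor$ values that are linearly independent over $\mathbb Q$. In an s-equivalent network, these values lie in the rational span of the $D$ weights and one constant. Hence $D+1\ge\lfloor\kappa N\rfloor$, which gives $m\ge(1-o(1))(k!\,\kappa N)^{1/k}$.

*Upper bound.* Every WRF is s-equivalent to a PLOFF with at most $N$ assumptions, one for each non-minimal world. Theorem 1 therefore covers $\kappa=1$, and we assume $\kappa<1$.

Cut the level sets of the WRF into *classes* of at most $n$ worlds. At most $\kappa N+N/n$ classes are needed. Split further, if necessary, until their number lies between $dN$ and $dN+N/n$. Choose one *leader* in each class and call its other worlds *followers*. There are at most $(1-d)N\le\gamma dN$ followers.

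Use Lemma 6 with $G=\lceil(1+\epsilon)dN/j\rceil$. Sort the classes by size and deal them cyclically to the $2b$ banks. Each bank receives at most $(dN+N/n)/(2b)+1$ leaders and at most $\gamma dN/(2b)+n$ followers. Within each bank, number the leaders in numerical order, and separately number the followers in numerical order.

Store the ranks of the leaders of bank $(c,s)$, in this order, among the reals of that bank. They fit, because $jH\ge(1+\epsilon)dN/(2b)$.

For each follower of bank $(c,s)$, store the number of its leader as an $n$-bit pointer. These pointers go, in order, into the words of the opposite bank $(c,1-s)$. A word holds $\lfloor j\beta/n\rfloor\ge\gamma j-2$ pointers, so they also fit when $j$ is large enough in terms of $\epsilon$.

The *color* of a world consists of its bank and its status as leader or follower. Suppose the color and the number of $x$ are available. A leader selects its own rank on port $s$ and uses selector 0 on the other port. A follower reads its pointer on port $1-s$ with selector 0, and selects the indicated rank on port $s$. These are constraints computed by a circuit of size $n^{O(1)}$, and they give every world its exact rank.

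It remains to obtain the color and the number with $o(N^{1/k})$ units. Divide the worlds into intervals of length $2^{\lceil n^{2/3}\rceil}$. The number of $x$ is determined by the sum of two counts: the worlds of its color in earlier intervals, and those that precede it in its own interval.

The color and the second count take $O(n^{2/3})$ bits per world. Pack these into the words of a separate memory whose reals are all zero. This memory needs $\Theta(Nn^{-1/3})$ records, and hence $o(N^{1/k})$ units by Lemma 6.

The first count depends only on the interval and the color. It is a table with $N\,2^{-n^{2/3}+O(\sqrt n)}$ arguments, which costs $o(N^{1/k})$ units by Lemma 3.

In total we use $(1+O(\epsilon)+o(1))(k!\,dN)^{1/k}$ hidden units, and $\epsilon$ is arbitrary. ∎

## 9. Related work

The three equivalences and the translation of penalty logic come from [Pinkas 91]. That translation uses a number of hidden units linear in the length of the PLOFF, and it remains preferable for short formulas. Our bounds concern assumptions of arbitrary length. Since a ranking of worlds is a ranked model in the sense of [Lehmann 89], Corollary 2.1 also gives the worst-case cost of implementing such a model.

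The closest earlier result is that of [Anthony et al. 17]. They prove that $\Theta(2^{n/2})$ auxiliary variables are necessary and sufficient to quadratize an arbitrary real function. This is the order of magnitude of $h^s$ for $k=2$ and unrestricted $a$. Our tables follow their idea of splitting the variables into parts, and the term $\kappa$ in Theorem 2 is a dimension bound like theirs. Such bounds concern generic real values, and do not apply to orders or to bounded integer ranks. We know of no earlier tight bound for preference preserving translations.

For feed-forward threshold circuits, [Lupanov 73] showed that the hardest Boolean functions need $(2+o(1))\sqrt{2^n/n}$ gates. Our plan of a large store with a small controller follows that tradition.

Several ingredients are borrowed:

- The vectors in Lemma 2 are weighted versions of the parameters of [Chow 61].
- For $k=2$, the volume estimate behind Lemma 1 corresponds to the volume of the cut polytope, determined in [Avis et al. 26].
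- Selecting a chain of sets by permutation weights offset by triangular numbers is the device used in [Castillo, Ferroni 26] to construct 0/1-polytopes with many facets.
- The patterns in (2) come from the Möbius function method for coin weighing [Lindström 71]. Related ideas produce threshold gates with large weights [Håstad 94], [Alon, Vu 97].
- Dense graphs covered by induced matchings appear in [Birk et al. 93] and [Alon et al. 12]. Lemma 5 is a simple hypergraph variant.
- The gate penalty is from [Rosenberg 75], and the two-level counting in Section 8 is from [Jacobson 89].

The main additions here are the order-based count in Lemma 2 and the independent storage of symbols and reals in Lemma 4.

## 10. Conclusions

We have determined the asymptotic worst-case number of hidden units needed to translate penalty logic, under each of the three equivalences and for every fixed order. The results have a common explanation. At the sizes considered, one weight can hold the rank of one world together with $(\gamma-o(1))n$ further bits, and counting shows that it cannot do better.

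In a quadratic network, four weights thus hold four ranks and three pointers of about $n$ bits. They serve seven worlds, which accounts for the constant $4/7$.

The results concern representation by global minima. The constructed networks use weights of widely different sizes, and we make no claim about the time they need to settle. The corresponding constants for networks with small integer weights are not determined here.
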